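# Strong stability and linear cost of the restarted Krylov propagator for dissipative problems with smooth data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Krylov approximations of $\mathrm e^{tA}v$ are usually restarted in time, with steps chosen from an estimate of the defect. We show that the defect also governs the smoothness of the computed vectors. For every dissipative matrix $A$ and Krylov dimension $m\ge4$, a step of length $\tau$ does not increase $\|A^2u\|$ if $\tau\|A\|$ is below a constant depending only on $m$. For skew-Hermitian $A$ it suffices that $\tau\|A\|\le(m-3)/8$. Under these step restrictions the restarted method converges for smooth data, uniformly in $\|A\|$. For $m=2$ and $m=3$ this is false.

Without any step restriction, we prove that defect-based step size control with fixed $m\ge4$ reaches time $T$ in $\mathcal O(T\|A\|)$ steps, with a constant independent of the tolerance, plus a number of steps that depends on the tolerance and the smoothness of the data but not on $\|A\|$. For skew-Hermitian matrices and $m$ divisible by four, both terms are sharp up to constants. The upper bounds extend to $\varphi$-functions under a corresponding condition on $m$. Each Krylov step is taken in exact arithmetic.

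## 1 Introduction

**Overview of prior work.** The dimension of a Krylov subspace is limited in practice, so long time intervals are divided into substeps. This is done in the short iterative Lanczos method [PL86], in Expokit [Si98], and for $\varphi$-functions in [NW12]. The substeps can be selected by means of the defect, or residual [CM97, DGK98, HLS98, BK20, JAK20].

Our starting point is Jawecki's study [Ja20]. It represents the defect by divided differences and compares several error estimates through the length of the single step which each of them permits. It also shows by examples how strongly this length depends on the starting vector. After a restart, however, the starting vector is the output of a nonlinear iteration. The cost of a whole run therefore depends on what that iteration does to the vector.

The analyses of whole runs known to us treat every step separately. Termination is shown in [BK20, BKT20], and [BKT20] estimates the number of restarts from a priori residual bounds. Let $\Lambda\ge\|A\|$ and let $\varepsilon$ be the required accuracy. For fixed $m$, a priori bounds such as those of [HL97] give a number of steps of order
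$$
(T\Lambda)^{m/(m-1)}\,\varepsilon^{-1/(m-1)}. \tag{1.1}
$$
They give a cost linear in $T\Lambda$ only if $m$ grows like $\log(T\Lambda/\varepsilon)$. A general account of restarting is given in the survey [BFG26].

The error of a step from $u_k$ is also at most $\tau^m\|A^mu_k\|/m!$, which does not involve $\Lambda$. To use such a bound one must know that the computed vectors remain smooth. The familiar contractivity $\|u_{k+1}\|\le\|u_k\|$ does not imply this. Section 5 gives an example where the method conserves the norm and converges to a wrong solution.

Our argument is related to the energy method for explicit Runge–Kutta schemes [Ta02, SS19], where stability also depends on the order modulo four. Those results concern a fixed polynomial. The Krylov polynomial changes with the vector at every restart.

**Overview of the results.** Section 2 describes the method for inhomogeneous problems, with the exponential as a special case.

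Section 3 contains the main estimate. Up to a term controlled by the dissipation, the change of $\|A^\ell u\|^2$ in one step is a quadratic form in the derivatives of the defect. For even $\ell$ with $2\le\ell\le m/2$ this form is negative on short steps, wherever the Ritz values lie (Theorem 1). The admissible value of $\tau\Lambda$ is at least $(m-3)/8$ for skew-Hermitian matrices and $\ell=2$ (Theorem 2). For Hermitian negative semidefinite matrices and $\ell=3/2$ it is at least of order $m^2/\log m$ (Theorem 3).

Section 4 derives convergence uniformly in $\Lambda$ (Theorem 4) and bounds the cost of step size control (Theorems 5 and 6). For example, let $A$ be skew-Hermitian and let $m$ be divisible by four. Then each of the error estimates compared in [Ja20] leads to
$$
N\le C_m\Big(1+T\Lambda+\big(T^m\|A^mv\|/\varepsilon\big)^{1/(m-1)}\Big) \tag{1.2}
$$
steps, where $\varepsilon/T$ is the tolerance per unit step. The product (1.1) is thus replaced by a sum, and the controller needs no knowledge of $\Lambda$ or of the smoothness.

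Section 5 shows that dimensions two and three fail, and that both terms in (1.2) are needed.

## 2 Problem statement and the restarted Krylov propagator

We use the Euclidean norm and $\langle x,y\rangle=x^*y$. Throughout, $A$ is a square complex matrix with
$$
S:=-(A+A^*)\succeq0,\qquad \|A\|\le\Lambda .
$$
The first condition is dissipativity. For $p\in\mathbb N_0$ consider
$$
w'=Aw+g(t),\qquad w(0)=v,\qquad 0\le t\le T, \tag{2.1}
$$
where $g$ is a polynomial of degree less than $p$. For $p=0$ we have $g=0$ and $w(T)=\mathrm e^{TA}v$. In general $w(T)$ is a linear combination of actions of $\varphi_0,\dots,\varphi_p$, where $\varphi_j(z)=\sum_{k\ge0}z^k/(k+j)!$.

The time derivatives of the exact solution through a point $(t,u)$ are
$$
x_0=u,\qquad x_{j+1}=Ax_j+g^{(j)}(t). \tag{2.2}
$$
For $p=0$ this is $x_j=A^ju$. For any $p$, changing $u$ by $f$ changes $x_j$ by $A^jf$. We measure the smoothness of the data by
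$$
X_j=\|w^{(j)}(0)\|,\qquad\text{so that }X_j=\|A^jv\|\text{ for }p=0 .
$$

**One step of the propagator.** At a restart point $(t_k,u_k)$, form the vectors (2.2) and apply $m$ Arnoldi steps to $x_p$. This gives
$$
AV_m=V_mH_m+h_{m+1,m}\,q\,e_m^*,\qquad x_p=\beta V_me_1,
$$
where $(V_m,q)$ has orthonormal columns. As in [NW12], put
$$
u(s)=\sum_{j<p}\frac{s^j}{j!}x_j+\beta V_ms^p\varphi_p(sH_m)e_1,\qquad u_{k+1}=u(\tau_k),\quad t_{k+1}=t_k+\tau_k,
$$
starting from $u_0=v$. For $p=0$ this is the usual propagator $\beta V_m\mathrm e^{sH_m}e_1$. A step requires
$$
n:=m+p
$$
products with $A$.

**The defect.** Direct substitution gives
$$
Au(s)+g(t_k+s)-u'(s)=r(s)\,q,\qquad r(s)=\beta h_{m+1,m}\,e_m^*s^p\varphi_p(sH_m)e_1 . \tag{2.3}
$$
Since $\|\mathrm e^{sA}\|\le1$, the local error is at most the defect integral
$$
L(\tau)=\int_0^\tau|r(s)|\,\mathrm ds .
$$
The global error is at most $\sum_kL_k$, where $L_k$ is the defect integral of step $k$.

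Let $\lambda_1,\dots,\lambda_n$ be the eigenvalues of $H_m$ together with $p$ zeros. They satisfy $|\lambda_j|\le\Lambda$ and $\operatorname{Re}\lambda_j\le0$. Put $D=\beta h_{2,1}\cdots h_{m+1,m}$, and write $\exp_s[\dots]$ for divided differences of $\lambda\mapsto\mathrm e^{s\lambda}$. By [Ja20, Section 3] and the Hermite–Genocchi formula,
$$
r(s)=D\exp_s[\lambda_1,\dots,\lambda_n]=D\,\frac{s^{n-1}}{(n-1)!}\,\psi(s),\qquad \psi(s)=\mathbb E\,\mathrm e^{s\sum_j\lambda_jW_j}, \tag{2.4}
$$
where $W$ is uniformly distributed on the simplex $\{W_j\ge0,\ \sum W_j=1\}$. In particular $|\psi^{(j)}(s)|\le\Lambda^j$ and $|\psi(s)-1|\le s\Lambda$ for $s\ge0$. Hence
$$
(1-\tau\Lambda)\,\frac{D\tau^n}{n!}\le L(\tau)\le\frac{D\tau^n}{n!}. \tag{2.5}
$$

If $x_p=0$ or the Arnoldi process breaks down, the step is exact. We then set $D=0$ and $r=0$, and the stability inequalities below hold trivially.

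**Smoothness along a step.** Let $x_j(s)$ denote the vectors (2.2) at the point $(t_k+s,u(s))$. Differentiating (2.3) and using induction on $\ell$ gives
$$
x_\ell(s)=u^{(\ell)}(s)+\sum_{j=0}^{\ell-1}r^{(j)}(s)\,A^{\ell-1-j}q . \tag{2.6}
$$
By (2.4), $x_\ell(0)=u^{(\ell)}(0)$ for $\ell<n$. For $j\ge p$ the vector $u^{(j)}(s)$ lies in the Krylov subspace, and
$$
\langle u^{(j)},q\rangle=0,\qquad Au^{(j)}=u^{(j+1)}+r^{(j)}q . \tag{2.7}
$$

## 3 An energy estimate in terms of the defect

We establish inequalities of the form
$$
\|x_\ell(\tau)\|^2+\gamma\,\tau^{-2\ell}L(\tau)^2\le\|x_\ell(0)\|^2\qquad\text{for }0<\tau\Lambda\le\kappa. \tag{3.1}
$$
Thus every local error is paid for by a decrease of $\|x_\ell\|$.

By an *exponential sum of order $n$* we mean a solution of $\prod_{j=1}^n(\frac{\mathrm d}{\mathrm ds}-\lambda_j)f=0$. Two elementary inequalities for such sums are needed.

**Proposition 1.** *Let $f$ be a vector-valued exponential sum of order $n$ with $|\lambda_j|\le1/\sigma$. For each $i\ge0$,*
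$$
\sigma^{2i}\|f^{(i)}(\tau)\|^2\le\frac{C_{n,i}}{\sigma}\int_{\tau-\sigma}^{\tau}\|f(s)\|^2\,\mathrm ds .
$$

**Proposition 2.** *Let $f$ be a scalar exponential sum of order $n$ with $\operatorname{Re}\lambda_j\le0$. For $s,\delta>0$,*
$$
|f(s)|\le\sum_{j=1}^n\binom nj|f(s-j\delta)|,\qquad |f(s)|\le\frac{n2^n}{s}\int_0^s|f| .
$$

*Proofs.* See Appendix A.

**Theorem 1.** *Let $\ell\ge2$ be even, with $p\le\ell$ and $2\ell\le n$. There are constants $\kappa\in(0,\frac12]$ and $\gamma,C>0$, depending only on $n$, such that for every dissipative $A$ and every restart point:*

*(a) inequality (3.1) holds;*

*(b) for every $\tau>0$,*
$$
\|x_\ell(\tau)\|^2\le\|x_\ell(0)\|^2+C\,(\Lambda+1/\tau)^{2\ell-2}\,\big(L(\tau)/\tau\big)^2 .
$$

*Proof.* All constants depend only on $n$. Put
$$
z=u^{(\ell)},\qquad r_j=r^{(j)}(\tau),\qquad b=\sum_{j<\ell}r_jA^{\ell-1-j}q,\qquad E=\int_0^\tau\langle z,Sz\rangle\,\mathrm ds .
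$$
By (2.7), $(\|z\|^2)'=-\langle z,Sz\rangle$. Therefore (2.6) gives
$$
\Delta:=\|x_\ell(\tau)\|^2-\|x_\ell(0)\|^2=-E+\|b\|^2+2\operatorname{Re}\langle z(\tau),b\rangle . \tag{3.2}
$$

*Reduction to the defect.* From $A^*=-A-S$ and (2.7) we obtain, at $s=\tau$ and for $a\ge1$,
$$
\langle z^{(i)},A^aq\rangle=-\langle z^{(i+1)},A^{a-1}q\rangle-\bar r_{\ell+i}\langle q,A^{a-1}q\rangle-\langle z^{(i)},SA^{a-1}q\rangle .
$$
All derivatives of $z$ are orthogonal to $q$, so iteration yields
$$
\langle z,A^aq\rangle=\sum_{i=0}^{a-1}(-1)^{i+1}\Big(\bar r_{\ell+i}\langle q,A^{a-1-i}q\rangle+\langle z^{(i)},SA^{a-1-i}q\rangle\Big).
$$
Insert this in (3.2) with $a=\ell-1-j$. The terms containing neither $A$ nor $S$ add up to
$$
Q=(-1)^{\ell-1}\sum_{j=0}^{2\ell-2}(-1)^j\,r_j\,\bar r_{2\ell-2-j}. \tag{3.3}
$$

Let $\sigma=\min(\tau/2,1/\Lambda)$ and $R=\max_{j\le2\ell-2}\sigma^j|r_j|$. Apart from $Q$ and $-E$, there are two kinds of terms.

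- Terms without $S$ are bounded by $|r_i||r_j|\Lambda^a$ with $a\ge1$ and $i+j+a=2\ell-2$. Each is at most $(\sigma\Lambda)\,\sigma^{2-2\ell}R^2$.
- Terms with $S$ have the form $r_j\langle z^{(i)},SA^aq\rangle$ with $i+j+a=\ell-2$. Proposition 1, applied to $S^{1/2}z$, gives $\|S^{1/2}z^{(i)}(\tau)\|\le C\sigma^{-i-1/2}E^{1/2}$. Also $\|S^{1/2}A^aq\|\le\sqrt2\,\Lambda^{a+1/2}$. Each such term is therefore at most $C(\sigma\Lambda)^{1/2}\sigma^{1-\ell}RE^{1/2}$.

Young's inequality absorbs the factor $E^{1/2}$ into $-E$, and we arrive at
$$
\Delta\le Q+C\,(\sigma\Lambda)\,\sigma^{2-2\ell}R^2 . \tag{3.4}
$$

(a) Let $\tau\Lambda\le\frac12$, so that $\sigma=\tau/2$. Put $M=n-1$, $\varrho=D\tau^M/M!$ and $(M)_j=M(M-1)\cdots(M-j+1)$. By (2.4) and Leibniz' rule,
$$
r_j=\varrho\,\tau^{-j}\big((M)_j+\mathcal O(\tau\Lambda)\big).
$$
As $\ell$ is even, (3.4) becomes
$$
\Delta\le\varrho^2\tau^{2-2\ell}\,(-k+C\tau\Lambda),\qquad k=\sum_{j=0}^{2\ell-2}(-1)^j(M)_j(M)_{2\ell-2-j}.
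$$
To evaluate $k$, apply the telescoping identity
$$
\frac{\mathrm d}{\mathrm ds}\sum_{j=0}^{2\ell-2}(-1)^jf^{(j)}f^{(2\ell-2-j)}=2ff^{(2\ell-1)}
$$
to $f=s^M$. It gives $k=(M)_{2\ell-1}/(M-\ell+1)$, which is positive because $M\ge2\ell-1$. Choose $\kappa\le\frac12$ with $C\kappa\le k/2$. Since $L(\tau)\le\tau\varrho$, inequality (3.1) follows with $\gamma=k/2$.

(b) Propositions 1 and 2 give $R\le C\max_{[\tau/2,\tau]}|r|\le CL(\tau)/\tau$. By (3.3) and (3.4), $\Delta\le C\sigma^{2-2\ell}R^2$, which is the assertion. ∎

**Remark 1.** The parity of $\ell$ matters. For skew-Hermitian $A$, $p=0$ and $m\ge2$, equations (2.6) and (2.7) give $\|Au(\tau)\|^2=\|Au(0)\|^2+|r(\tau)|^2$. On short steps with $m\ge4$, the method thus conserves $\|u\|$, increases $\|Au\|$ and decreases $\|A^2u\|$.

### 3.1 The skew-Hermitian case

To reach steps of length proportional to $n/\Lambda$, we need the logarithmic derivatives of $\psi$ in a range where $\psi$ itself can be exponentially small in $n$. The following is a non-asymptotic counterpart of the expansion in [Ja20, Appendix C].

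**Proposition 3.** *Let $\psi$ be defined by (2.4) for $n$ complex nodes with $|\lambda_j|\le\Lambda$ and mean $\mu$. If $0\le s\Lambda\le n/8$, then $\psi(s)\neq0$ and*
$$
\Big|\frac{\psi'}{\psi}\Big|\le\frac32\Lambda,\qquad\Big|\frac{\psi''}{\psi}\Big|\le\frac94\Lambda^2,\qquad\Big|\frac{\psi'}{\psi}-\mu\Big|\le\frac{15}{4}\,\frac{s\Lambda^2}{n}.
$$

*Proof.* See Appendix B.

**Theorem 2.** *Let $A^*=-A$, $p\le2$ and $n\ge4$. Then (3.1) holds with*
$$
\ell=2,\qquad\kappa=(n-3)/8,\qquad\gamma=n^4/10 .
$$

*Proof.* Here $S=0$, $b=r'q+rAq$ and $\langle z,Aq\rangle=-\bar r''$. Hence (3.2) is the identity
$$
\Delta=|r'|^2-2\operatorname{Re}(r\bar r'')+2\operatorname{Re}\big(r\bar r'\langle q,Aq\rangle\big)+|r|^2\|Aq\|^2 ,
$$
with all functions evaluated at $\tau$. Put $M=n-1$ and $\eta=\psi'/\psi$. Then
$$
\frac{r'}{r}=\frac M\tau+\eta,\qquad\frac{r''}{r}=\frac{M(M-1)}{\tau^2}+\frac{2M\eta}{\tau}+\frac{\psi''}{\psi}.
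$$
Since $\langle q,Aq\rangle$ is purely imaginary,
$$
\frac{\Delta}{|r|^2}=-\frac{M(M-2)}{\tau^2}-\frac{2M}{\tau}\operatorname{Re}\eta+|\eta|^2-2\operatorname{Re}\frac{\psi''}{\psi}+2\operatorname{Re}\big(\bar\eta\langle q,Aq\rangle\big)+\|Aq\|^2 .
$$
The nodes are imaginary, so $\operatorname{Re}\mu=0$. By Proposition 3, the last five terms add up to at most
$$
\big(\tfrac{15}2+\tfrac94+\tfrac92+3+1\big)\Lambda^2\le19\Lambda^2 .
$$
For $\tau\Lambda\le(n-3)/8$ this is at most $M(M-2)/(3\tau^2)$. Moreover $M(M-2)\ge3n^2/16$ for $n\ge4$. Hence
$$
\Delta\le-\frac{n^2}{8\tau^2}\,|r(\tau)|^2 .
$$
For $s\le\tau$, Proposition 3 also gives $(s|r|)'=(n+s\operatorname{Re}\eta)|r|\ge\frac{15}{16}n|r|$. Thus $\tau|r(\tau)|\ge\frac{15}{16}nL(\tau)$. The claim follows from $\frac18(\frac{15}{16})^2>\frac1{10}$. ∎

### 3.2 The Hermitian case

For $A=-B$ with $B\succeq0$ and $p=0$, put $x_{3/2}=B^{3/2}u$ and $X_{3/2}=\|B^{3/2}v\|$.

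**Theorem 3.** *There is an absolute constant $c>0$ such that, for Hermitian negative semidefinite $A$, $p=0$ and $m\ge2$, inequality (3.1) holds with*
$$
\ell=3/2,\qquad\kappa=c\,m^2/\log m,\qquad\gamma=1 .
$$

*Proof.* The nodes are real, so (2.4) gives $r\ge0$ and $r'\ge((m-1)/s-\Lambda)r$. We have $\|B^{3/2}u\|^2=\langle Au,BAu\rangle$ with $Au=u'+rq$. By (2.7), $\langle q,Bu'\rangle=-r'$ and $\langle u',Bu'\rangle'=-2\|u''\|^2$. The change $\Delta$ of $\|B^{3/2}u\|^2$ therefore satisfies
$$
\Delta=-2\int_0^\tau\|u''\|^2-2rr'+r^2\langle q,Bq\rangle\le-2\int_0^\tau\|u''\|^2+\Big(3\Lambda-\frac{2(m-1)}\tau\Big)r(\tau)^2 . \tag{3.5}
$$

Suppose first that $\tau\Lambda\le(m-1)/3$. Then $r$ is nondecreasing on $[0,\tau]$, and (3.5) gives $\Delta\le-r(\tau)^2/\tau\le-L(\tau)^2/\tau^3$. By decreasing $c$, this case covers all $m$ below any fixed bound.

It remains to treat large $m$ and $1\le\tau\Lambda\le m^2/(20\log m)$. Put $Y=\|A^2u(0)\|=\|u''(0)\|$. Since $\|u''(s)\|\ge\mathrm e^{-s\Lambda}Y$,
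$$
2\int_0^\tau\|u''\|^2\ge Y^2/(2\Lambda).
$$

Next we bound $r$. Let $d=m-3$ and $y=s\Lambda/2$ with $s\le\tau$. Truncate the Chebyshev series of $\mathrm e^{sx}$ on $[-\Lambda,0]$ after degree $d-1$. The error is at most $\sum_{|j|\ge d}\mathrm e^{-y}I_j(y)$, with the modified Bessel functions $I_j$. Their generating function bounds this sum by $2\exp(y(\cosh a-1)-ad)$ for any $a>0$. With $a=d/(\tau\Lambda+d)$ and $\cosh a-1\le a^2$, the error is at most
$$
\mathcal E=2\exp\Big(-\frac{d^2}{2(\tau\Lambda+d)}\Big).
$$
Now $r''(s)=\beta h_{m+1,m}e_m^*\mathrm e^{sH_m}H_m^2e_1$, and $e_m^*H_m^je_1=0$ for $j\le m-2$. Hence $|r''|\le\Lambda Y\mathcal E$ and $r\le R:=\tau^2\Lambda Y\mathcal E/2$ on $[0,\tau]$.

For large $m$ we have $(\tau\Lambda)^4\mathcal E^2\le\frac12$, that is, $4\Lambda R^2\le Y^2/(2\Lambda)$. Then (3.5) gives $\Delta\le-\Lambda R^2\le-L(\tau)^2/\tau^3$. ∎

## 4 Convergence and the cost of step size control

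For a run with $N$ steps put
$$
\Gamma=X_\ell^2-\|x_\ell\text{ at }(t_N,u_N)\|^2,\qquad e=u_N-w(t_N).
$$
In general $\Gamma\le X_\ell^2$. For skew-Hermitian $A$ there is a better bound. The final value of $x_\ell$ is $w^{(\ell)}(t_N)+A^\ell e$. Since $\ell\ge p$, we have $A^\ell w^{(\ell)}=w^{(2\ell)}$, and the norms of $w^{(\ell)}$ and $w^{(2\ell)}$ are constant in time. Expanding the square gives
$$
\Gamma\le2X_{2\ell}\|e\|\qquad\text{if }A^*=-A. \tag{4.1}
$$

**Theorem 4.** *Assume the setting of Theorem 1, 2 or 3, with the corresponding $\ell,\gamma,\kappa$. Let $[0,T]$ be covered by steps $\tau_k\le\tau\le\kappa/\Lambda$.*

*(a) Suppose that a perturbation $f_k$ is added to the result of step $k$, and put $F=\sum_k\|f_k\|$. Then*
$$
\|u_N-w(T)\|\le\gamma^{-1/2}\,T^{1/2}\,\tau^{\ell-1/2}\,\big(X_\ell+\Lambda^\ell F\big)+F .
$$

*(b) In the setting of Theorem 1 or 2, if $A^*=-A$ and $F=0$, then*
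$$
\|u_N-w(T)\|\le2\gamma^{-1}\,T\,\tau^{2\ell-1}X_{2\ell}.
$$

*Proof.* Put $d_k=\gamma\tau_k^{-2\ell}L_k^2$. The Cauchy–Schwarz inequality gives
$$
\Big(\sum_kL_k\Big)^2\le\gamma^{-1}T\tau^{2\ell-1}\sum_kd_k . \tag{4.2}
$$

(a) Let $a_k$ be the norm of $x_\ell$ at $(t_k,u_k)$. By (3.1), $a_{k+1}\le(a_k^2-d_k)^{1/2}+\Lambda^\ell\|f_k\|$. By the triangle inequality in $\mathbb R^2$, the quantity $(a_k^2+\sum_{j<k}d_j)^{1/2}$ therefore grows by at most $\Lambda^\ell\|f_k\|$ in step $k$. Thus $\sum d_k\le(X_\ell+\Lambda^\ell F)^2$. Combine this with (4.2) and $\|e\|\le\sum L_k+F$.

(b) Here $\sum d_k\le\Gamma$. Insert (4.1) into (4.2) and divide by $\|e\|$. ∎

In particular, let $A$ be skew-Hermitian, $m\ge4$ and $\tau\|A\|\le(m-3)/8$. Then the short iterative Lanczos method satisfies
$$
\|u_N-\mathrm e^{TA}v\|\le\frac{20\,T\tau^3}{m^4}\,\|A^4v\| .
$$

We turn to adaptive steps. Fix $\varepsilon>0$ and $\mathrm{tol}=\varepsilon/T$. Given an estimate $\zeta(t)$ of the local error, we follow [Ja20] and let $t(m)$ be the smallest $t>0$ with $\zeta(t)=t\cdot\mathrm{tol}$. If there is no such $t$, we put $t(m)=\infty$. Define
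$$
Z=\Big(\frac{T^\ell X_\ell}{\varepsilon}\Big)^2\quad\text{in general},\qquad\text{or}\qquad Z=\frac{2\,T^{2\ell}X_{2\ell}}{\varepsilon}\quad\text{if }A^*=-A .
$$
The following two theorems hold with either choice.

**Theorem 5.** *Assume the setting of Theorem 1, 2 or 3. Take $\zeta=L$ and $\tau_k=\min\{t(m),\ \kappa/\Lambda,\ T-t_k\}$. Then $\|u_N-w(T)\|\le\varepsilon$ and*
$$
N\le1+T\Lambda/\kappa+(Z/\gamma)^{1/(2\ell-1)} .
$$

*Proof.* Every step has $L_k\le\tau_k\,\mathrm{tol}$, which gives the error bound. Consider any finite initial part of the run. Let $J$ be the set of its steps with $\tau_k=t(m)$. At most $1+T\Lambda/\kappa$ steps lie outside $J$. Summing (3.1) gives
$$
\gamma\,\mathrm{tol}^2\sum_{k\in J}\tau_k^{2-2\ell}\le\Gamma .
$$
By Hölder's inequality,
$$
|J|^{2\ell-1}\le T^{2\ell-2}\sum_{k\in J}\tau_k^{2-2\ell}. \tag{4.3}
$$
Now use $\Gamma\le X_\ell^2$ or (4.1). The resulting bound holds for every initial part, so the run terminates. ∎

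For the skew-Hermitian exponential with $m\ge4$, the bound reads
$$
N\le1+\frac{8\,T\Lambda}{m-3}+\Big(\frac{20\,T^4\|A^4v\|}{m^4\varepsilon}\Big)^{1/3}.
$$

### 4.1 Step size control without a step restriction

The usual controllers do not impose $\tau_k\le\kappa/\Lambda$, and their long steps can destroy smoothness. The loss is limited by Theorem 1(b), and it must then pay for all subsequent short steps. We need only two properties of the controller, for some constant $K\ge1$.

- **(C1)** Every step satisfies $L_k\le K\tau_k\,\mathrm{tol}$.
- **(C2)** Every step not ending at $T$ satisfies $\tau_k\Lambda\ge1/K$ or $D_k\tau_k^{n-1}\ge\mathrm{tol}/K$.

**Theorem 6.** *Let $A$ be dissipative and let $\ell\ge2$ be even, with $p\le\ell$ and $2\ell\le m+p$. Every run satisfying (C1) and (C2) reaches $T$ with error at most $K\varepsilon$ after*
$$
N\le C\,\big(1+T\Lambda+Z^{1/(2\ell-1)}\big)
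$$
*steps. The constant $C$ depends only on $m+p$ and $K$.*

*Proof.* The error bound follows from (C1). As before, consider a finite initial part of the run. Let $\kappa$ be as in Theorem 1 and $c_0=\min(\kappa,1/K)$. Call a step long if $\tau_k\Lambda\ge c_0$, and short otherwise.

There are at most $T\Lambda/c_0$ long steps. By Theorem 1(b) and (C1), each increases $\|x_\ell\|^2$ by at most $C\Lambda^{2\ell-2}\mathrm{tol}^2$.

Short steps satisfy (3.1). Let $J$ be the set of short steps not ending at $T$. For $k\in J$, (C2) and (2.5) give $L_k\ge\tau_k\,\mathrm{tol}/(2Kn!)$. Summing over all steps, we obtain
$$
\sum_{k\in J}\tau_k^{2-2\ell}\le C\Big(\frac{\max(\Gamma,0)}{\mathrm{tol}^2}+T\Lambda^{2\ell-1}\Big).
$$
Together with (4.3) and the bounds on $\Gamma$, this gives $|J|^{2\ell-1}\le C\big(Z+(T\Lambda)^{2\ell-1}\big)$. ∎

**Corollary 1.** *Under the assumptions on $A$ and $\ell$ in Theorem 6, let $\tau_k=\min\{\vartheta\,t(m),\,T-t_k\}$ with a fixed safety factor $\vartheta\in(0,1]$. Then (C1) and (C2) hold, with $K$ depending only on $n$ and $\vartheta$, for each of the following estimates:*

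*(i) any continuous $\zeta$ with $L(t)\le\zeta(t)\le Dt^n/n!$;*

*(ii) the generalized residual estimate $\zeta(t)=t|r(t)|$;*

*(iii) the effective order estimate $\zeta(t)=t|r(t)|/(\rho(t)+1)$, where $\rho=t\,(\log|r|)'$.*

Case (i) includes the upper bounds of [Ja20, Section 4], multiplied by $t^p$ so that they refer to the solution of (2.1). Taking $p=0$ and $2\ell=m$ gives (1.2).

*Proof.* We verify (C1) for every $\tau\le t(m)$ and (C2) for $\tau=t(m)$. The safety factor then changes only $K$. In cases (i) and (ii) both properties are immediate from (2.4) and (2.5).

In case (iii), put $G(s)=s|r(s)|$, so that $G'=(\rho+1)|r|$. As long as $|r|\le(\rho+1)\,\mathrm{tol}$, the function $G$ increases, so $r\ne0$ and $\rho$ is continuous. This inequality therefore holds up to $t(m)$. It can be written as $(-1/G)'\ge1/(s^2\,\mathrm{tol})$. Integration from $s$ to $\tau$ gives
$$
|r(s)|\le\mathrm{tol}\cdot\tau/(\tau-s).
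$$
Hence $|r|\le2\,\mathrm{tol}$ on $[0,\tau/2]$. Apply the first inequality of Proposition 2 $n$ times with $\delta=\tau/(2n)$. It gives $|r|\le2^{n^2+1}\mathrm{tol}$ on $[0,\tau]$, which proves (C1).

If $\tau=t(m)$ and $\tau\Lambda\le\frac12$, then $\tau|\psi'/\psi|\le1$ and $\rho(\tau)\ge n-2$. Thus $D\tau^{n-1}\ge|r(\tau)|\ge\mathrm{tol}$, which proves (C2). ∎

## 5 Examples and lower bounds

In this section $p=0$, $T=1$, and $A$ is skew-Hermitian.

### 5.1 Failure of dimensions two and three

**Theorem 7.** *Fix $c\in(0,\pi)$. Let $\Lambda=cN$ and*
$$
A=\mathrm i\operatorname{diag}(1,-1,\Lambda,-\Lambda),\qquad v=\frac{(1,1,b,b)^{\mathsf T}}{\sqrt{2+2b^2}},\qquad b=\mathrm e^{-\sqrt\Lambda}.
$$
*For every $j$, the norm $\|A^jv\|$ remains bounded as $N\to\infty$. Nevertheless, after $N$ steps of length $\tau=c/\Lambda$,*
$$
\lim_{N\to\infty}\|u_N-\mathrm e^Av\|=\begin{cases}\sqrt2,&m=2,\\ \big|\mathrm e^{\mathrm i(\sin c)/c}-\mathrm e^{\mathrm i}\big|>0,&m=3.\end{cases}
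$$

*Proof.* We have $\|A^jv\|\le1+\Lambda^jb$, which is bounded.

A step multiplies the component belonging to the eigenvalue $\mathrm ix$ by $P(x)$, where $P$ interpolates $\mathrm e^{\mathrm i\tau x}$ at the Ritz values of $-\mathrm iA$. For symmetric spectral weights these are $\pm\theta$ if $m=2$, and $0,\pm\theta$ if $m=3$. In both cases
$$
\theta^2=\frac{1+\omega\Lambda^2}{1+\omega}.
$$
For $m=2$, $\omega$ is the ratio of the weights at $\pm\Lambda$ and at $\pm1$. For $m=3$, it is $\Lambda^2$ times this ratio.

For $m=2$ we find
$$
P(x)=\cos\tau\theta+\mathrm ix\frac{\sin\tau\theta}\theta,\qquad|P(x)|^2=1+(x^2-\theta^2)\frac{\sin^2\tau\theta}{\theta^2}.
$$
For $m=3$ we find
$$
P(x)=1+\mathrm ix\frac{\sin\tau\theta}\theta-x^2\frac{1-\cos\tau\theta}{\theta^2},\qquad|P(x)|^2=1+x^2(x^2-\theta^2)\frac{(1-\cos\tau\theta)^2}{\theta^4}.
$$
The weights thus remain symmetric and positive.

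Let $\Lambda\ge2$. We have $1\le\theta\le\Lambda$, $\tau\theta\le c$ and $\Lambda^2-\theta^2=(\Lambda^2-1)/(1+\omega)$. In both cases it follows that $|P(1)|\le1$ and $|P(\Lambda)|^2\ge1+a/(1+\omega)$, with $a>0$ depending only on $c$. Hence
$$
\omega_{k+1}\ge\omega_k\Big(1+\frac a{1+\omega_k}\Big),\qquad\omega_0\ge\mathrm e^{-2\sqrt\Lambda}.
$$
So $\omega_k$ reaches $1$ after $\mathcal O(\sqrt\Lambda)$ steps, and then grows by at least $a/2$ per step. Uniformly for $k\ge\Lambda^{3/4}$, we obtain $\omega_k\to\infty$ and $\tau\theta_k\to c$.

The propagator conserves the norm. For $m=2$, all of the weight of $u_N$ therefore moves to $\pm\Lambda$, whereas the weight of $\mathrm e^Av$ concentrates at $\pm1$. The error tends to $\sqrt2$.

For $m=3$,
$$
P_k(\pm1)=1\pm\mathrm i\tau\,\frac{\sin\tau\theta_k}{\tau\theta_k}+\mathcal O(\tau^2),\qquad\text{so}\qquad\prod_{k<N}P_k(\pm1)\to\mathrm e^{\pm\mathrm i(\sin c)/c}.
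$$
By norm conservation the other two components tend to zero, and the assertion follows. ∎

For $m=3$, the computed solution thus tends to the true solution run at the wrong speed $(\sin c)/c$.

### 5.2 Both terms of the cost bound are needed

**The term $T\Lambda$.** This is the domain-of-dependence argument of Courant, Friedrichs and Lewy [CFL28]. Let $A$ be the centered difference approximation of $-\partial_x$, with mesh width $1/\Lambda$, on a circle of length four. Let $v$ consist of normalized samples of a fixed smooth function supported in $[-\frac14,\frac14]$.

All norms $\|A^jv\|$ are bounded as $\Lambda\to\infty$, and $\mathrm e^Av$ approaches the translate supported in $[\frac34,\frac54]$. Each product with $A$ extends the support by one mesh point on either side. A polynomial of degree less than $\Lambda/2$ therefore has error at least $1-o(1)$. For large $\Lambda$, any run with error at most $\frac12$ needs
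$$
N\ge\frac{\Lambda}{2(m-1)}.
$$
The range $\tau\Lambda\le(m-3)/8$ for convergence is thus optimal up to an absolute factor.

**The accuracy term.** Let
$$
A=\frac{\mathrm i\Lambda}{m}\operatorname{diag}(0,1,\dots,m),\qquad v=\frac{(1,\dots,1)^{\mathsf T}}{\sqrt{m+1}},
$$
and assume (C1), with $\varepsilon$ sufficiently small in terms of $m$ and $K$. All components of all $u_k$ then have modulus at least $1/(2\sqrt{m+1})$. We have $D_k=\|\chi(A)u_k\|$, where $\chi$ is the characteristic polynomial of $H_m$. As $\chi$ is monic of degree $m$, this gives $D_k\ge c_m\Lambda^m$.

By (2.5), a step with $\tau_k\Lambda>\frac12$ would have $L_k\ge c_m'>K\varepsilon$, which (C1) excludes. For the remaining steps, (2.5) and (C1) give $\tau_k^{m-1}\le C\varepsilon/\Lambda^m$. Hence
$$
N\ge c\,\big(\|A^mv\|/\varepsilon\big)^{1/(m-1)},
$$
with $c>0$ depending only on $m$ and $K$.

## 6 Conclusions and outlook

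For dissipative matrices and $m\ge4$, a short Krylov step can commit an error only by decreasing $\|A^2u\|$. This gives convergence for smooth data under a restriction on $\tau\|A\|$ alone. It also separates the cost of defect-based control into a stiffness term and an accuracy term. The choice among the estimates of [Ja20] affects the resulting bound only through its constant.

Several questions remain open.

- The constants in Theorems 1 and 6 depend on $m+p$ and are not explicit. We obtain their optimal dependence on $m$ only for skew-Hermitian matrices with restricted steps.
- For the exponential, the full order $m-1$ is proved only for skew-Hermitian matrices and $m$ divisible by four. We do not claim that the orders obtained in the other cases are optimal.
- Theorem 4(a) covers perturbations of the restart vectors. Loss of orthogonality within an Arnoldi step is not analyzed.

## Appendix A. Inequalities for exponential sums

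*Proof of Proposition 1.* After summing over components and rescaling, we may assume that $f$ is scalar, $\sigma=1$ and $\tau=0$. Consider the pairs consisting of nodes in the closed unit disc and a unit vector $(f(0),\dots,f^{(n-1)}(0))$. They form a compact set, on which $\int_{-1}^0|f|^2$ is continuous and positive. This proves the claim for $i<n$. Higher derivatives are bounded by means of the differential equation. ∎

*Proof of Proposition 2.* We use the recurrence underlying Turán's power sum method [Tu84]. Let $(\mathcal Tf)(s)=f(s-\delta)$. Then
$$
\prod_{j=1}^n\big(1-\mathrm e^{\lambda_j\delta}\mathcal T\big)f=0,
$$
also for multiple nodes. Expanding the product and using $|\mathrm e^{\lambda_j\delta}|\le1$ gives the first inequality. Averaging it over $\delta\in(0,s/n)$ gives the second. ∎

## Appendix B. A non-asymptotic bound for divided differences

*Proof of Proposition 3.* Let $\psi_j$ be the function $\psi$ for the $n+1$ nodes obtained by repeating $\lambda_j$. Abbreviate the original nodes by $\lambda$. The standard identities
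$$
\partial_{\lambda_j}\exp_s[\lambda]=\exp_s[\lambda,\lambda_j],\qquad(\partial_s-\lambda_j)\exp_s[\lambda,\lambda_j]=\exp_s[\lambda],
$$
together with $s\psi'=\sum_j\lambda_j\partial_{\lambda_j}\psi$, give
$$
\psi'=\frac1n\sum_{j=1}^n\lambda_j\psi_j,\qquad\psi=\psi_j+\frac sn\,(\psi_j'-\lambda_j\psi_j). \tag{B.1}
$$

Fix $s$ and $\Lambda$. Let $\mathcal P(n)$ be the statement that $\psi(s)\ne0$ and $|\psi'(s)/\psi(s)|\le\frac32\Lambda$ for every choice of $n$ nodes of modulus at most $\Lambda$. We prove it by downward induction on $n$.

The random variable $\sum_j\lambda_jW_j$ is bounded by $\Lambda$. Its mean is $\mu$, and its variance is
$$
\frac{1}{n(n+1)}\sum_j|\lambda_j-\mu|^2\le\frac{\Lambda^2}{n+1}.
$$
Hence $\mathrm e^{-s\mu}\psi\to1$ and $\mathrm e^{-s\mu}\psi'-\mu\to0$ as $n\to\infty$, uniformly in the nodes. So $\mathcal P(n)$ holds for all large $n$.

Now assume $\mathcal P(n+1)$ and $s\Lambda\le n/8$. The second identity in (B.1) gives
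$$
\psi=\psi_j\,(1+\epsilon_j),\qquad|\epsilon_j|\le\frac{5s\Lambda}{2n}\le\frac5{16}.
$$
Therefore $\psi\ne0$ and
$$
\Big|\frac{\psi_j}\psi\Big|\le\frac{16}{11}<\frac32,\qquad\Big|\frac{\psi_j}\psi-1\Big|\le\frac{15}4\,\frac{s\Lambda}n .
$$
The first identity in (B.1) now yields $\mathcal P(n)$ and the bound on $\psi'/\psi-\mu$. Its derivative $\psi''=\frac1n\sum_j\lambda_j\psi_j'$ yields $|\psi''/\psi|\le\frac94\Lambda^2$. ∎
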